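# High-accuracy adaptive quantum tomography with the minimal number of bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reconstructing a mixed state of a $d$-level system takes at least $d+1$ orthonormal bases. Adaptive tomography is known to come within a factor of two of the Gill–Massar bound with about $2d$ bases. The known sets of $d+1$ bases, mutually unbiased ones included, carry no comparable guarantee for states with small eigenvalues. We prove that minimality costs at most a universal constant. For every $d$ and every full-rank state there are exactly $d+1$ bases whose mean infidelity is within a fixed multiple of the Gill–Massar bound. The multiple depends on neither the dimension nor the spectrum. The guarantee holds at finite sample size and needs only a coarse preliminary estimate of the state.

*Introduction.—* An experiment that reconstructs the state of a qudit pays twice: in copies of the state, and in measurement bases that must be programmed and calibrated. Each cost has a lower limit. The accuracy of single-copy measurements obeys the Gill–Massar bound [1]. A basis supplies $d-1$ independent probabilities, so $d^2-1$ parameters require at least $d+1$ bases. For a qubit, three adapted bases meet both limits [2,3].

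In higher dimensions the two limits have been approached separately. Pereira et al. [4] come within a factor of two of the Gill–Massar bound for every full-rank state, using $2d-1$ or $2d$ adapted bases. Other adaptive algorithms reach the same order up to logarithms, without minimizing the number of bases [5,6]. On the side of economy, $d+1$ mutually unbiased bases exist in prime-power dimensions [7], and weighted 2-designs replace them elsewhere at the price of more bases [8,9]. Xiao et al. [10] give $d+1$ informationally complete bases in every dimension, and Zhu and Wang [11] study the stability of minimal measurements at the maximally mixed state. Measurements that are both small and accurate are known for pure states [12,13]. To our knowledge, no earlier set of $d+1$ bases, even in prime dimensions, is guaranteed to stay within a constant of the Gill–Massar bound for all $d$ and all spectra.

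Here we construct such sets. The starting point is a redundancy in Ref. [4]: once the diagonal is known, the outcomes $|x\rangle+|y\rangle$ and $|x\rangle-|y\rangle$ report the same number. A minimal scheme can afford no such repetition, so these pairs must be linked throughout each basis. Linking creates two difficulties. A vector that overlaps a large eigenvalue is too noisy to resolve the entries between small ones, and noise accumulates along chains of links. We solve the first by ordering the links along the spectrum. We solve the second by routing the noise of comparable eigenvalues into a dense block with an explicit inverse.

*Minimal high-accuracy tomography.—* The infidelity of an estimate is $I(\rho,\tilde\rho)=1-(\mathrm{Tr}\sqrt{\sqrt\rho\,\tilde\rho\sqrt\rho})^2$, and $\bar I$ denotes its mean. For a positive definite operator $\sigma$ with eigenvalues $\sigma_x$ and a Hermitian $\Delta$, define, in the eigenbasis of $\sigma$,

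$$\|\Delta\|_\sigma^2=\sum_{x,y}\frac{2|\Delta_{xy}|^2}{\sigma_x+\sigma_y}=\max_{L=L^\dagger}\big[2\,\mathrm{Tr}(L\Delta)-\mathrm{Tr}(\sigma L^2)\big].$$

This decreases as $\sigma$ increases, and at $\sigma=\rho$ it is the quantum Fisher information $\mathcal J$. Let $\mathcal I$ be the classical Fisher information per copy. For a full-rank state and $N$ separately measured copies, the Gill–Massar bound reads

$$\frac{\mathrm{Tr}(\mathcal J\mathcal I^{-1})}{4N}\ \ge\ \bar I^{(opt)}=\frac{(d^2-1)(d+1)}{4N}.$$

The left side is the mean infidelity of an efficient estimator, to leading order.

**Theorem.** *There is an absolute constant $C_*$ with the following property. For every $d\ge2$ and every positive definite $\sigma$ on $\mathbb C^d$, there are $d+1$ orthonormal bases and an unbiased estimator $\hat\rho$, linear in the observed frequencies, such that*

$$\mathbb E\,\|\hat\rho-\rho\|_\sigma^2\le C_*\,d^3/N \tag{1}$$

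*for every state $\rho\le\sigma$, when each basis is measured on $N/(d+1)$ copies.*

Taking $\sigma=\rho$ and using the Cramér–Rao inequality gives $\mathrm{Tr}(\mathcal J\mathcal I^{-1})\le C_*d^3$. This is within the factor $C_*$ of the Gill–Massar bound. With fewer bases $\mathcal I$ is singular. By comparison, a complete set of mutually unbiased bases containing the eigenbasis of $\rho$ gives every off-diagonal entry the variance $(d+1)/(dN)$. Its value of $\mathrm{Tr}(\mathcal J\mathcal I^{-1})$ therefore diverges when two eigenvalues tend to zero.

As in Ref. [6], a bound of the form (1) also controls the infidelity at finite $N$. Suppose that $\rho\le\sigma\le4(\rho+\tau\mathbb 1)$ with $\tau\ge0$, and let $\tilde\rho$ be the state nearest to $\hat\rho$ in the norm $\|\cdot\|_\sigma$. Then, whatever the rank of $\rho$,

$$\bar I\le 8C_*d^3/N+\tau d. \tag{2}$$

Indeed, $I\le\sum_i(\sqrt{p_i}-\sqrt{\tilde p_i})^2$ for the outcome probabilities of a suitable basis [14]. Each term is at most $\tau+2(p_i-\tilde p_i)^2/(p_i+\tau)$. The maximum formula for the norm then gives $I\le\tau d+2\|\tilde\rho-\rho\|^2_{\rho+\tau\mathbb 1}\le\tau d+8\|\hat\rho-\rho\|_\sigma^2$.

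For an unknown full-rank state we use two stages of $d+1$ bases each. The first uses the bases for $\sigma=\mathbb 1$ on about $\sqrt N$ copies and gives an estimate $\tilde\rho_0$. The second uses the bases for $\sigma=2\tilde\rho_0$. The condition $\rho\le\sigma\le4\rho$ fails with probability exponentially small in $\sqrt N$, so $\limsup_N\bar I/\bar I^{(opt)}\le32C_*$.

*Construction of the bases.—* Below, $\theta$ is a small absolute angle. The letter $C$ denotes absolute constants that are independent of $\theta$ and may change from line to line.

Round the eigenvalues of $\sigma$ up to integer powers of 4, obtaining $\Lambda=\mathrm{diag}(\lambda_1\le\dots\le\lambda_d)$. We call the indices *nodes*. We estimate an arbitrary Hermitian matrix $X$ and write $[u]=\langle u|X|u\rangle$. *Reading* a unit vector $u$ returns $[u]$ plus independent centered noise of variance $\langle u|\Lambda|u\rangle$. Since $\rho\le\Lambda$, the variance of any linear statistic in the real experiment is at most $(d+1)/N$ times its variance in this model.

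One basis is the eigenbasis, whose readings estimate the diagonal of $X$. The other $d$ bases will be random. Let $v_{xy}$ be the mean squared error of the entry $X_{xy}$, averaged also over the construction. It suffices to prove

$$\sum_{x>y}v_{xy}/\lambda_x\le Cd^2\theta^{-4}. \tag{3}$$

The errors in the model do not depend on $X$, so some realization of the construction then satisfies (1) for all $\rho\le\sigma$.

A *level* $P$ of a set of nodes is a maximal subset with a common value $\lambda_P$. Grouping eigenvalues geometrically is a standard device [5]. Define

$$m(S)=\sum_{x\in S}\lambda_x,\qquad M_S(\lambda)=\sum_{x\in S,\ \lambda_x\le\lambda}\sqrt{\lambda_x\lambda}.$$

The function $M_S$ is additive in $S$ and dominates the sum of those $\lambda_x\le\lambda$. It satisfies

$$M_S(\lambda/4)\le\tfrac12M_S(\lambda),\qquad\sum_PM_S(\lambda_P)/\lambda_P\le2|S|. \tag{4}$$

A *cluster* is a set $Z$ of nodes with an orthonormal basis of their span, one vector of which is the *handle*. The other vectors are read and never changed again. The handle $t$ is not read and may be rotated later. We can still estimate $[t]$, with variance at most $2m(Z)$, by subtracting the other readings from $\sum_{x\in Z}X_{xx}$. A *setting* on $S$ is a partition of $S$ into clusters. A setting with a single cluster is an orthonormal basis.

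To *join* orthonormal vectors $(h,t)$ at angle $\alpha$ is to replace them by $h'=\cos\alpha\,h-\sin\alpha\,t$ and $t'=\cos\alpha\,t+\sin\alpha\,h$. Then

$$[h']+[t']=[h]+[t],\qquad \sin2\alpha\;\mathrm{Re}\langle h|X|t\rangle=[t']-\cos^2\!\alpha\,[t]-\sin^2\!\alpha\,[h]. \tag{5}$$

We call $\mathrm{Re}\langle h|X|t\rangle$ the *overlap* of the join.

Some estimators use previously estimated off-diagonal entries as *inputs*. They are linear, and exact when the readings and inputs are exact. Their errors have the form

$$\nu_{xy}+\sum_{u\ne u'}\Gamma_{xy,uu'}\,\delta_{uu'},$$

where $\nu$ comes from the readings and $\delta$ is the error of the inputs. The *noise* of a set of entries is $\sum\mathbb E|\nu_{xy}|^2$, and its *sensitivity* is $\sum|\Gamma_{xy,uu'}|^2$. The following lemma is proved in the Supplemental Material.

**Lemma 1.** *Let $V$ and $W\neq\emptyset$ be sets of nodes, with $V$ below $W$ and $q=|V|\in\{|W|+1,|W|+2\}$. Label $V$ by $\mathbb Z_q$. Divide $W$ into segments $R_1,\dots,R_r$, in increasing order, with $\lambda$ constant on each and $R_r=\{s\}$. There are $q$ settings on $V\cup W$ and an estimator of the block $X_{WV}$, depending only on $\theta$, $q$ and the sizes $|R_l|$, with the following properties.*

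*Setting $c$ consists of a cluster with handle $\cos\theta|c\rangle+\sin\theta|s\rangle$ and, if $q=|W|+2$, the singleton $\{c+1\}$. The rows in $R_l$ use only inputs inside $V$ or inside $R_1\cup\dots\cup R_l$. These rows have*

*(a) noise at most $C\theta^{-2}qM_W(\lambda_{R_l})$, even if $\lambda$ is raised on $V$ to its minimum on $W$;*

*(b) sensitivity at most $C\theta^2q|R_l|$;*

*(c) sensitivity at most $C\theta^2q$ to the inputs in $W$ that are not inside $R_l$.*

For $k=0,1,2$, a *$k$-system* on an interval $S$ of nodes consists of $|S|+k$ settings on $S$ and an estimator of all entries inside $S$. Its handles are divided into $k+1$ families. In each family, every node is the *head* of exactly one handle. The handles of the first family lie in distinct settings. Thus a 0-system consists of $|S|$ orthonormal bases. The empty set carries a 2-system with two empty settings. All other systems come from two steps.

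**Doubling** produces a 2-system on a nonempty interval $S$. Let $W$ be its highest $\lceil|S|/2\rceil-1$ nodes, let $V$ be the rest, and put $k=|W|+2-|V|\in\{0,1\}$. Take a 2-system on $W$ and a $k$-system on $V$. They have equally many settings, which we run side by side in a fixed pairing.

Add the $|V|$ settings of Lemma 1. The segments are the levels of $W$, with the highest node $s$ split off. The lemma is applied after three independent random choices:

- a uniform *ordering* of $V$, followed by a uniform cyclic shift of the labels;
- a uniform permutation within each segment;
- a uniform phase on each node.

If $W$ is empty, the added settings consist of singletons, with $|c\rangle$ as the main handle of setting $c$.

The handles of the $W$-system keep their families. The main handle of the new setting $c$ joins the first family, with head $c$. The first family of the $V$-system joins the second family. The third family receives the singletons $\{c+1\}$ if $k=0$, and the second family of the $V$-system if $k=1$. We index the new settings by the node at the head of the main handle, and rephase handles so that the coefficient of the head is positive.

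**Closing** turns a $k$-system on $S$, with $k\ge1$, into a $(k-1)$-system on $S\cup\{z\}$, where $z$ is the next node. Put $M=M_{S\cup\{z\}}(\lambda_z)$ and treat each setting as follows.

1. If it contains a first-family handle $t_0$, join $(|z\rangle,t_0)$ at angle $\theta$, and call the results $h_0$ and $t_0'$. Otherwise put $h_0=|z\rangle$.
2. Let $t_1,\dots,t_n$ be its last-family handles, with clusters $Z_1,\dots,Z_n$. For $l=1,\dots,n$, join $(h_{l-1},it_l)$ at angle $\alpha_l=\theta\sqrt{m(Z_l)/M}$. Call the results $h_l$ and $t_l'$, and read $t_l'$.
3. Merge $z$ and the clusters involved. If $t_0$ exists, read $h_n$ and make $t_0'$ the handle, with the head and family of $t_0$. Otherwise make $h_n$ the handle, with head $z$.

Exactly $k$ settings lack a first-family handle. They supply one handle with head $z$ to each remaining family. The new row of $X$ is estimated from the overlaps, as shown below.

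The $k$-system on $V$ needed for doubling comes from a 2-system on $|W|<|S|$ nodes by $2-k$ closings. The recursion therefore terminates. Two closings of the 2-system on the lowest $d-2$ nodes give the required $d$ bases.

**Lemma 2.** *In each setting of a closing, $\sum_l\alpha_l\le C\theta$. Every handle $t$ with head $j$ satisfies $|\langle x|t\rangle-\delta_{xj}|\le\omega_x$ for some weights with $\sum_x\omega_x\le C\theta$. The weights, the angles and the placement of clusters in settings depend on the random choices only through the orderings.*

*Proof.* Put $G(A)=\sum_P\sqrt{|A\cap P|\lambda_P}$, summed over levels. Then $\sqrt{m(A)}\le G(A)$, and $G(S)\le4\sqrt M$ by (4).

A 2-system on $S$ arises by successive doublings that add intervals $V_1,V_2,\dots$, each larger than all the previous ones together. A level meets at most two of them partially, and the sizes of those it contains grow geometrically. Hence $\sum_iG(V_i)\le CG(S)$.

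In one setting of a 2-system, the second family has at most one cluster in each $V_i$. Closing adds at most one more. So in both 2-systems and 1-systems, $\sum\sqrt{m(Z)}\le CG(S)$ over the second-family clusters of a setting. The third-family clusters inside $V_i$ are either a singleton or the second-family clusters of one setting of a 1-system on $V_i$. Their sum is thus at most $C\sum_iG(V_i)\le CG(S)$. This proves $\sum_l\alpha_l\le C\theta$.

First-family handles of a 2-system are within $2\theta$ of their heads in $\ell^1$ norm. They undergo at most two closings, each of which adds $O(\theta)$. A new handle $h_n$ is within $O(\sum_l\alpha_l)$ of $|z\rangle$, provided all older handles have $\ell^1$ norm at most 2, and it undergoes at most one further join as a first-family handle. Handles outside the first family stay unchanged until a closing consumes them. The bound $C\theta$ is therefore uniform for small $\theta$. Taking absolute values of the coefficients in these expansions gives the weights. Finally, a cyclic shift does not change which singleton accompanies a given main head. ∎

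*Accuracy.—* Put $B=\theta^{-4}$. We show by induction that, for some $\epsilon=C\theta^2\le1/7$, every constructed $k$-system on $S$ has two properties.

**(A)** Conditionally on all orderings, $v_{xy}\le BM_S(\lambda_x)$ for $x>y$.

**(B)** For every level $P$ of $S$, and for both $T=P$ and $T=S$,

$$\sum_{x\in P}\ \sum_{y\in T,\ y<x}v_{xy}\le\kappa B\,|T|\,M_S(\lambda_P).$$

Here $\kappa=1+(2-k)\epsilon$ for the highest level, and $\kappa=2$ for the others.

Property (B) with $T=S$, together with (4), gives (3). Neither step changes a vector that has already been read. Hence old errors are unchanged and independent of the new random choices.

Consider first a closing, and condition on the orderings. By the first identity in (5), each $[h_l]$, and also $[t_0']$, can be estimated with variance $O(M)$. For $l\ge1$, both $[t_l]$ and $[t_l']$ are estimated with variance $O(m(Z_l))$, because $\alpha_l^2\lambda_z\le m(Z_l)$. By the second identity, every overlap is estimated with variance $O(M/\theta^2)$.

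For each node $j\in S$, the overlap of its first-family handle approximates $\mathrm{Re}\,X_{zj}$. That of its last-family handle approximates $-\mathrm{Im}\,X_{zj}$. By Lemma 2, each remainder is a combination of entries in row $z$ and off-diagonal entries inside $S$. The coefficients are bounded by deterministic weights of sum $C\theta$.

After substituting the old estimates, we have a strictly diagonally dominant system for row $z$. Its solution is our estimator. Minkowski's inequality and (A) show that $\eta=\max_j\sqrt{v_{zj}}$ obeys

$$\eta\le C\sqrt M/\theta+C\theta\sqrt{BM}+C\theta\eta .$$

Thus $v_{zj}\le\epsilon BM$ for all $j$. This proves (A). It adds at most $\epsilon B|T|M$ to the sum in (B) for the highest level, which proves (B).

Now consider a doubling. If $W$ is empty, then $|S|\le2$. The only possible off-diagonal entry comes from a closing, and the bound just proved gives both properties. Assume therefore that $W\ne\emptyset$.

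The random phases make the input errors of distinct ordered pairs orthogonal. Given the labels, the entry in position $(a,j)$ therefore has mean squared error at most

$$2\,\mathbb E|\nu_{aj}|^2+2\sum_{u\ne u'}|\Gamma_{aj,uu'}|^2v_{uu'}. \tag{6}$$

By raising $\lambda$ on $V$ as in Lemma 1(a), we bound the first term independently of the labels.

Fix $x\in R_l$ and $y\in V$. Even given the orderings, their position is uniform on $R_l\times\mathbb Z_q$. Every input used has $v_{uu'}\le BM_S(\lambda_x)$ by (A). Averaging (6) with Lemma 1(a,b) gives $v_{xy}\le C\theta^2BM_S(\lambda_x)$, which proves (A).

For (B), fix a level $P$ of $S$. Write $M_V=M_V(\lambda_P)$ and $M_W=M_W(\lambda_P)$, and let subscripts $V,W$ on sets denote intersections. Suppose that $P_W\neq\emptyset$. Let $\bar v$ be the mean of $v$ over pairs in $V$, and $\bar v_y$ its mean over those containing $y$.

Condition on the label of $y$, and let $R_l\subset P_W$. The expected input variance at a given pair of labels is then at most:

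- $\bar v_y+3\bar v$ inside $V$;
- $CBM_W/|R_l|$ inside $R_l$, by (B) for $W$ with $T=P_W$;
- $BM_W$ for the other inputs used in $W$, by (A).

Average (6) over the label of $y$, and sum over the one or two segments in $P_W$. Lemma 1 gives

$$\sum_{x\in P_W}v_{xy}\le C\theta^2\big[BM_W+|P_W|(\bar v_y+\bar v)\big].$$

Property (B) for $V$ and (4) give $\sum_{y\in V}\bar v_y=q\bar v\le16BM_V$. The new entries thus contribute at most $\epsilon B(|T_V|M_W+|T_W|M_V)$ to (B). This also holds trivially if $P_W=\emptyset$. The whole sum in (B) is at most

$$B\big[\kappa_V|T_V|M_V+\kappa_W|T_W|M_W+\epsilon(|T_V|M_W+|T_W|M_V)\big],$$

where a term is omitted if $P$ does not meet the corresponding part. We compare this with $\kappa B(|T_V|+|T_W|)(M_V+M_W)$.

For $\kappa=2$ the inequality is immediate. For the highest level we need $\kappa=1$, and we have $\kappa_W=1$. If $P_V=\emptyset$, there is nothing more to check. Otherwise $W\subset P$, so $|T_V|\le3|T_W|$, and $\kappa_V\le1+2\epsilon$. The excess $2\epsilon|T_V|M_V+\epsilon|T_W|M_V$ is then at most $7\epsilon|T_W|M_V\le|T_W|M_V$, which is available on the right side.

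The constants above use only $\kappa\le2$ and the smallness of $\theta$. We may therefore fix $\theta$ once and for all. This completes the induction and proves the theorem. ∎

*Conclusions.—* The minimal number of bases is compatible with the optimal order of the infidelity, in every dimension and uniformly over the spectrum. No redundancy among the measured probabilities is needed, and neither is a complete set of mutually unbiased bases.

Our constant is large and has not been optimized, so we claim no practical advantage over Ref. [4] in small dimensions. We also bound only $\mathrm{Tr}(\mathcal J\mathcal I^{-1})$, whereas Ref. [4] proves a matrix inequality between $\mathcal I$ and $\mathcal J$. It remains open whether $d+1$ bases can retain that inequality up to a constant, and whether they can reach the factor two.

## Supplemental Material

*A single segment.—* We first treat rows that share one noise scale.

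**Lemma 3.** *Let $R=\{0,\dots,n-1\}$ be $n\ge1$ rows and let $V=\mathbb Z_q$ be $q>n$ columns, all with values at most $\lambda$. There are a row $w$, a permutation $j$ of $\mathbb Z_q$, and for each $c$ a cluster on $R\cup\{c,\dots,c+n\}$ with handle $\cos\theta|j(c)\rangle+\zeta\sin\theta|w\rangle$, where $|\zeta|=1$. From these clusters, $X_{RV}$ can be estimated using only inputs inside $R$ and inside $V$. The noise is at most $C\theta^{-2}nq\lambda$ and the sensitivity is at most $C\theta^2nq$. The sensitivity of row $w$ is at most $C\theta^2q$.*

*Proof.* Let $D$ be a set of $n$ consecutive integers containing those of absolute value at most $(n-1)/2$. Cluster $c$ will use the columns $c+D$ and the next column $e=e(c)$. Shifting the index $c$ gives the stated form.

**Step 1: pairing rows with columns.** Let $\ell_*$ be the largest power of 4 not exceeding $\max(1,n/5)$. By base-4 expansion, we can partition $\mathbb Z_q$ into intervals, called *groups*, as follows. Each power of 4 below $\ell_*$ occurs as a length between four and seven times, and all other groups have length $\ell_*$. Place the short groups consecutively. Their total length is at most $\frac73(\ell_*-1)\le(n-1)/2$.

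We construct permutations $L(a,\cdot)$ of $\mathbb Z_q$, for $a\in R$, with two properties.

- For each $c$, the values $L(a,c)$ fill $c+D$.
- On a group of length $\ell$, numbered from $0$ to $\ell-1$, we have $L(a,c)=a\oplus c$ for $a<\ell$. Here $\oplus$ is bitwise addition.

Proceed row by row, using the fact that a regular bipartite graph of positive degree has a perfect matching. Row $0$ is the identity. For $1\le a<\ell_*$, the row is prescribed except on the union $J$ of the groups of length at most $a$. We have $|J|>a$, and all earlier rows permute $J$. The unused pairs in $J\times J$ therefore form a regular graph of positive degree, and a matching completes the row. All these displacements lie in $D$. For $a\ge\ell_*$, take a matching of the unused pairs $(c,j)$ with $j\in c+D$, which again form a regular graph.

Divide each group of length $\ell$ into consecutive *blocks* of length $p=\max(1,\ell/4)$. Let $p_c$ be the length of the block containing $c$. The choice of lengths gives

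$$\sum_c\big[1+\log(n/p_c)\big]\le Cq. \tag{S1}$$

**Step 2: the clusters.** Fix $c$ and write $p=p_c$. The *core* consists of the rows $a<p$ and their partners $L(a,c)$, which form the block containing $c$.

Since $p$ is a power of 4, the indices modulo $p$ form a binary vector space of even dimension. Choose a nondegenerate alternating form on it and put $\chi_{aj}=(-1)^{\langle a,j\rangle}$. The vectors $f_j=p^{-1/2}\sum_{a<p}\chi_{aj}|a\rangle$ are orthonormal. Define a map $K$ from the span of the columns $c+D$ to the span of the rows by

$$K|j\rangle=\frac{\chi_{cj}f_j+if_{j\oplus c}}{\sqrt2}\ \text{ on the core},\qquad K|L(a,c)\rangle=|a\rangle\ \text{ for }a\ge p. \tag{S2}$$

Because $\chi_{cc}=1$, multiplication by $\chi_{cj}$ and translation by $c$ are commuting Hermitian involutions. Hence $K$ is unitary, and the vectors

$$h_a=\cos\theta|a\rangle+\sin\theta\,K^\dagger|a\rangle,\qquad g_j=\cos\theta|j\rangle-\sin\theta\,K|j\rangle$$

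are orthonormal.

Regard $\lfloor a/2\rfloor$ as the parent of each row $a\ge p$. For each such $a$, join the current version of $g_{L(\lfloor a/2\rfloor,c)}$ with $t=ih_a$, at angle $\theta$. Each $g_j$ is joined at most twice.

Let $a_e<p_e$ be the position of the column $e$ within its own block. As a last step, join the current version of $h_{a_e}$ with $t=|e\rangle$, at angle $\theta$. Before doing so, rephase the former so that its coefficient of $|a_e\rangle$ is positive.

The handle is $g_{L(w,c)}$. Here $w\ge n/2$ is a row chosen below, the same for all $c$, and $w=0$ if $n=1$. This vector takes part in no join and has the required form.

**Step 3: noise in one cluster.** Suppose for the moment that the handle is also read. For $a\ge p$, let $F_a=[t']-[t]$ in the join with $t=ih_a$. Define $F_e$ in the same way for the last join.

Consider the vectors $h_b$ and $g_{L(b,c)}$ with $b$ in the subtree of $a$, together with $|e\rangle$ if $a_e$ lies in that subtree. They span the same space as a set $Z_a$ of nodes, and only one join connects them to other vectors. By (5), $F_a$ is the sum of their final brackets minus $\sum_{x\in Z_a}X_{xx}$. It is thus estimated with variance $O(|Z_a|\lambda)$. The quantity $F_e$ is estimated with variance $O(\lambda)$.

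The bracket of each initial or intermediate vector differs from its final bracket by at most two of these quantities. The tree has depth $O(1+\log(n/p))$. So the variances of all these brackets add up to at most

$$Cn\lambda\,[1+\log(n/p)]. \tag{S3}$$

In fact the handle is not read. Its bracket is obtained from the trace, with variance $O(n\lambda)$. It enters only the $F_a$ along one path of the tree, so (S3) persists. The sum $\sum_{a<p}[h_a]$ is estimated with variance $O(n\lambda)$.

**Step 4: the equations.** Put $r_a=\mathrm{Re}\langle a|XK^\dagger|a\rangle$ and $s_j=\mathrm{Re}\langle j|K^\dagger X|j\rangle$. Then

$$\sin2\theta\;r_a=[h_a]-\cos^2\!\theta\,X_{aa}-\sin^2\!\theta\,[K^\dagger a],$$

$$\sin2\theta\;s_j=\cos^2\!\theta\,X_{jj}+\sin^2\!\theta\,[Kj]-[g_j].$$

In each cluster we estimate every $r_a$, the $s_j$ of the core, the sum $\Sigma=\sum_{a<p}r_a$, and the overlaps of the joins. The sum $\Sigma$ needs no inputs, since $\sum_{a<p}[K^\dagger a]$ is a sum of diagonal entries.

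Each of the other equations contains $O(1)$ terms that lie inside $R$ or inside $V$, apart from $X_{aa}$ and $X_{jj}$. After division by $\sin2\theta$ where needed, each such term has the form $O(\theta)\langle u|X|u'\rangle$ with unit vectors $u,u'$. We subtract these terms using the inputs and the diagonal readings. Each contributes $O(\theta^2)$ to the sensitivity and $O(\lambda)$ to the noise.

By (S1) and (S3), we obtain linear equations for $X_{RV}$ whose data have total noise $O(\theta^{-2}nq\lambda)$ and total sensitivity $O(\theta^2nq)$.

**Step 5: inversion.** First replace each overlap by its leading term. This is $\mathrm{Im}\,X_{a,L(\lfloor a/2\rfloor,c)}$ for the join of $h_a$, and $\mathrm{Re}\,X_{a_e,e}$ for the last join. We give a left inverse of norm $O(1)$ for the resulting system.

Fix a block. Its $p$ values of $c$ share one core. On that core write $\chi_{aj}X_{aj}=x_{aj}+iy_{aj}$, with column indices taken modulo $p$. By (S2),

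$$\mathrm{Re}(\bar K_{aj}X_{aj})=\frac{\chi_{cj}x_{aj}+\chi_{ca}y_{aj}}{\sqrt{2p}}.$$

The quantities $r_a$ and $s_j$ are the row and column sums of this array. Apply the transform $\hat F(b)=\sqrt{2/p}\sum_c\chi_{cb}F(c)$, which has norm $\sqrt2$. It gives

$$\hat r_a(b)=x_{ab}+\delta_{ab}\sum_jy_{aj},\qquad \hat s_j(b)=y_{bj}+\delta_{bj}\sum_ax_{aj},$$

$$\hat\Sigma(b)=\sum_ax_{ab}+\sum_jy_{bj}.$$

Thus $x_{aj}=\hat r_a(j)$ and $y_{aj}=\hat s_j(a)$ for $a\ne j$, while

$$x_{bb}+y_{bb}=\hat r_b(b)+\hat s_b(b)-\hat\Sigma(b).$$

The last joins supply every $x_{bb}$, because $e(c)$ runs through all the columns. This recovers all core entries.

For a row $a$, let $N_a$ be the union of the blocks of length at most $a$. It indexes both the remaining columns of this row and the clusters in which the row lies outside the core. The permutations $L(a,\cdot)$ and $L(\lfloor a/2\rfloor,\cdot)$ preserve each longer block, so both permute $N_a$. Hence $r_a$ supplies the real part of each remaining entry exactly once, and the overlaps supply each imaginary part exactly once.

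It remains to show that the neglected terms form an operator of norm $O(\theta)$ on $X_{RV}$, with the Hilbert–Schmidt norm.

For the last join, they are bounded by $C\theta$ times the norm of column $e(c)$, and $e$ is a permutation.

For the join of $h_a$, they are $O(\theta)$ multiples of the leading term, of the entries $X_{a,L(a',c)}$ and $X_{a',L(a,c)}$ with $a'$ the sibling of $a$, and of

$$\langle Kj|X|L(a,c)\rangle,\qquad j=L(\lfloor a/2\rfloor,c).$$

The last expression is also a single entry, up to a phase, unless $p\ge4$ and $p\le a<2p$. Since each $L(a,\cdot)$ is a permutation, each single entry occurs $O(1)$ times in all.

In the remaining case, fix the column $y=L(a,c)=a\oplus c$. Then $j=y\oplus a\oplus\lfloor a/2\rfloor$, and these indices are distinct modulo $p$ as $a$ runs through $[p,2p)$. The index $j\oplus c=\lfloor a/2\rfloor$ takes each value at most twice. By (S2),

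$$\sum_a|\langle Kj|X|y\rangle|^2\le3\sum_{b\in R}|X_{by}|^2 .$$

Summing over $y$ proves the claim.

For small $\theta$, a Neumann series now gives a left inverse of norm $O(1)$ for the full system. The bounds on noise and sensitivity follow from Step 4. Neither the equations nor their dependence on the inputs involves $w$. We choose $w$ to be the admissible row of least sensitivity. At least $n/3$ rows are admissible, so this sensitivity is $O(\theta^2q)$. ∎

*Proof of Lemma 1.—* Raise $\lambda$ on $V$ to its minimum on $W$. In setting $c$, put $j_0(c)=c-|W|$ and $u_0=|j_0(c)\rangle$. Divide the next $|W|$ columns into consecutive windows of lengths $|R_1|,\dots,|R_r|$. The last window is $\{c\}$.

Choose one row $z_l$ in each segment. Apply Lemma 3 to the other rows of that segment, using the $l$th window. This gives a handle $t_l$ supported on a column $j_l(c)$ and a row $w_l$, where $j_l$ is a permutation. If there are no other rows, $t_l$ is the single column of the window, and the terms with $w_l$ below are absent.

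For $l=1,\dots,r$, join $(|z_l\rangle,t_l)$ at angle $\theta$, obtaining

$$h=\cos\theta|z_l\rangle-\sin\theta\,t_l,\qquad u_l=\cos\theta\,t_l+\sin\theta|z_l\rangle.$$

Then join $(h,iu_{l-1})$ at angle $\theta$ and read both results. The merged cluster has handle $u_l$. In the end $u_r=\cos\theta|c\rangle+\sin\theta|s\rangle$, and the only possible unused column is $c+1$.

The cluster at stage $l$ has $m(Z)\le3M_W(\lambda_{R_l})$. By (5), both overlaps at that stage are estimated with variance $O(\theta^{-2}M_W(\lambda_{R_l}))$. Their leading terms are $\mathrm{Re}\,X_{z_l,j_l(c)}$ and $-\mathrm{Im}\,X_{z_l,j_{l-1}(c)}$, multiplied by powers of $\cos\theta$. As $c$ varies, these cover row $z_l$.

Each overlap has $O(1)$ other terms, all with coefficient $O(\theta)$. Each is either an input inside $V$ or $R_1\cup\dots\cup R_l$, or an entry in one of the rows $w_l,w_{l-1},z_{l-1}$ at column $j_l(c)$ or $j_{l-1}(c)$. We can therefore solve for the rows $z_l$ in order. If $\mathcal E$ denotes either the noise or the sensitivity of a row, then

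$$\mathcal E(z_l)\le\mathcal E_l+C\theta^2\big[\mathcal E(w_l)+\mathcal E(w_{l-1})+\mathcal E(z_{l-1})\big].$$

Here $\mathcal E_l=C\theta^{-2}qM_W(\lambda_{R_l})$ for the noise, and $\mathcal E_l=C\theta^2q$ for the sensitivity.

In both cases $\mathcal E_l$ is nondecreasing in $l$, and Lemma 3 gives $\mathcal E(w_l)\le C\mathcal E_l$. For small $\theta$, induction yields $\mathcal E(z_l)\le2\mathcal E_l$. Together with Lemma 3, this proves (a) and (b). Among the rows of $R_l$, only $z_l$ uses inputs outside $V$ and $R_l$, which proves (c). ∎
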